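# The Best Rule Without Guessing: A Proof by Division

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker has samples of the payoffs of two actions and wants a rule that never does worse in expectation than a default mixed action. Schlag (2025) shows that one of the linear rules with this property is best in every environment. We give a short, self-contained proof. After one polynomial division, the gain of such a rule is a weighted sum of coefficients. Each coefficient has an immediate upper bound, and Schlag's rule attains all of these bounds. Neither Lagrange multipliers nor the Neyman–Pearson lemma are needed. The proof also delivers a formula for the gain of the best rule.

Keywords: distribution-free, treatment choice, non-guessing rules, Fisher's exact test

## 1 Introduction

Responding to data can do harm. In some environments a plausible rule earns less than the choice that would have been made without the data. Schlag (2025) calls a rule non-guessing if this never happens. His main result, Theorem 13, concerns two actions and rules that are linear in each observed payoff. It identifies a non-guessing cutoff rule that does at least as well as every other linear non-guessing rule in every environment, and it states that no other such rule exists.

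Two proofs are available. One solves a family of constrained optimization problems. The other appeals to the theory of uniformly most powerful unbiased (UMPU) tests. Both optimize for a given environment and then observe that the solution does not depend on that environment. We give a proof that has no such optimization step.

The idea is visible when each action is observed once, with payoffs $x_1$ and $x_2$. Let $q_a$ be the default probability of the first action. A linear non-guessing rule has to choose this action with probability $q_a+c\,(x_1-x_2)$ for some constant $c$. A probability is at most one, so $c\le 1-q_a$. It is at least zero, so $c\le q_a$. The gain over the default is $c$ times the squared difference of the means. Hence the best rule sets $c$ equal to the smaller of the two bounds.

We show that this argument works for all sample sizes. The constant $c$ becomes a polynomial, and the two bounds apply to each of its coefficients separately.

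We prove the theorem for all sample sizes and all defaults that put weight on both actions. Uniqueness holds when the data set is an unordered collection of observations, as in Schlag's set notation. We also allow rules that use the order of the observations. These can tie with the best rule, and we determine exactly which ones do.

### 1.1 Related Literature

The model, the rule and the theorem are due to Schlag (2025). We share his first two steps and prove them again below. One is the reduction to binary payoffs, which he traces to Schlag (2003) and to independent uses by Cucconi and by Gupta and Hande. The other is that a non-guessing rule reproduces the default on average when the means are equal. His appendix also factors out the difference of the means, before turning to a Lagrangian. The one-observation argument above is essentially the one behind proportional imitation in Schlag (1998).

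On binary data the best rule is the randomized version of Fisher's exact test. Its optimality is due to Tocher (1950). The textbook proof is in Lehmann & Romano (2005, Theorem 4.4.1 and Section 4.5). Schlag (2025, Section 8) explains how his theorem follows from this result. That is the simplest earlier proof we know of.

In terms of method, two papers are close. McCormack (2025) treats power functions in multinomial models as polynomials with bounded coefficients. He derives general forms for those of unbiased tests and studies the existence of UMPU tests through a polytope. We adopt this polynomial viewpoint. Designs with a fixed size for each sample, as here, are mentioned in his Section 3.1 but not pursued. The preprint *Leave-One-Out Testing by Betting* (arXiv:2612.40567, Section 4) obtains the one-sample randomized binomial test by setting each bet equal to the smaller of two upper bounds. This parallels our inequality (8). Finally, reading the coefficients of a quotient as partial sums is classical summation by parts. Our contribution is to turn these elementary devices into a complete proof of the two-sample theorem.

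Section 2 sets up the model and Section 3 introduces linear rules. Section 4 contains the theorem, its proof and some examples. Section 5 compares the proof with the earlier ones, and Section 6 concludes.

## 2 The Model

There are two actions, $a$ and $a'$. An environment $G$ specifies for each action a payoff distribution on $[0,1]$, with means $\mu_a$ and $\mu_{a'}$. It makes no difference below whether these distributions are required to have finite support.

The data set consists of $m_a\ge1$ payoffs of $a$ and $m_{a'}\ge 1$ payoffs of $a'$, all drawn independently. The sample sizes are fixed. We put $m=m_a+m_{a'}$ and list the payoffs as $x\in[0,1]^m$, starting with those of $a$.

A rule $f$ chooses $a$ with probability $f_a(x)\in[0,1]$ and chooses $a'$ otherwise. It is *order-free* if permuting the payoffs of the same action never changes $f_a(x)$. So the order-free rules are the rules defined on unordered data sets.

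The default, or *pseudo prior*, is a mixed action $q=(q_a,q_{a'})$ with $q_a,q_{a'}>0$. The *gain* of $f$ is its expected payoff minus that of $q$, so
$$\Gamma_f(G)=\big(E_Gf_a-q_a\big)(\mu_a-\mu_{a'}).$$

**Definition 1** *A rule $f$ is* non-guessing *if $\Gamma_f(G)\ge0$ for all $G$. It is* dominant *in a set of rules if it belongs to this set and $\Gamma_f(G)\ge\Gamma_g(G)$ for all $g$ in the set and all $G$.*

A data set $z\in\{0,1\}^m$ is called *binary*, and a payoff of $1$ is called a success. We write $r_a$ and $r_{a'}$ for the numbers of successes of the two actions in $z$.

## 3 Linear Rules

**Definition 2** *A rule is* linear *if it is affine in each payoff when the other payoffs are held fixed.*

Interpolating between $0$ and $1$ in one coordinate at a time shows that a linear rule satisfies
$$f_a(x)=\sum_{z\in\{0,1\}^m}f_a(z)\prod_{t=1}^m x_t^{z_t}(1-x_t)^{1-z_t},\tag{1}$$
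where $0^0=1$. The products are nonnegative and sum to one. So (1) also extends any rule for binary data to a linear rule, called its *randomized extension*. Taking expectations and using independence gives
$$E_Gf_a=\sum_{z\in\{0,1\}^m}f_a(z)\,\mu_a^{r_a}(1-\mu_a)^{m_a-r_a}\,\mu_{a'}^{r_{a'}}(1-\mu_{a'})^{m_{a'}-r_{a'}}.\tag{2}$$

Thus the gain of a linear rule is a continuous function of the two means. When comparing gains it therefore suffices to consider means in $(0,1)$. We write these as $\mu_a=u/(1+u)$ and $\mu_{a'}=v/(1+v)$. Every pair $u,v>0$ arises from some Bernoulli environment. Substituting into (2) yields
$$\Gamma_f=\frac{(u-v)\,P_f(u,v)}{D},\qquad P_f(u,v)=\sum_{z\in\{0,1\}^m}\big(f_a(z)-q_a\big)\,u^{r_a}v^{r_{a'}},\tag{3}$$
where $D=(1+u)^{m_a+1}(1+v)^{m_{a'}+1}>0$.

## 4 The Best Rule

### 4.1 Statement and Proof

Schlag's rule is constructed as follows. For each $r\in\{0,\dots,m\}$ consider the $\binom mr$ binary data sets with $r$ successes. Distribute a total weight of $q_a\binom mr$ among them. Give at most one unit to each, serve those with larger $r_a$ first, and treat those with equal $r_a$ equally. Let $f_a^*(z)$ be the weight given to $z$, and let $s_r$ be the smallest value of $r_a$ that receives positive weight. Then
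$$f_a^*(z)=\begin{cases}1&\text{if } r_a>s_r,\\ \theta_r&\text{if } r_a=s_r,\\ 0&\text{if } r_a<s_r,\end{cases}$$
where $\theta_r\in(0,1]$ and
$$\theta_r\binom{m_a}{s_r}\binom{m_{a'}}{r-s_r}+\sum_{k>s_r}\binom{m_a}{k}\binom{m_{a'}}{r-k}=q_a\binom mr.\tag{4}$$
This is equation (2) of Schlag (2025). For $r=0$ and $r=m$ it gives his values $s_0=0$, $s_m=m_a$ and $\theta_0=\theta_m=q_a$. We extend $f^*$ to all data sets by (1). The resulting rule is linear and order-free.

**Theorem 3 (Schlag, 2025)** *The rule $f^*$ is dominant among the linear non-guessing rules, and it is the only order-free rule with this property. More generally, a linear rule has this property if and only if, for each pair $(r_a,r_{a'})$, it has the same average as $f^*$ over the binary data sets with these numbers of successes.*

The plan is to divide $P_f$ by $u-v$. The coefficients of the quotient then take the role of the constant $c$ in the introduction.

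**Proof.** Let $f$ be either a linear non-guessing rule or the rule $f^*$. Then $P_f(v,v)=0$ for all $v>0$. In the first case this follows by continuity, since (3) gives $P_f\ge0$ for $u>v$ and $P_f\le0$ for $u<v$. In the second case, (4) says that the coefficient of each $v^r$ in $P_f(v,v)$ is zero. Hence $u-v$ divides $P_f$. Writing $c_{ij}(f)$ for the coefficients of the quotient, we have
$$P_f(u,v)=\sum_{i,j\ge0}c_{ij}(f)\,\big(u^{i+1}v^j-u^iv^{j+1}\big)\tag{5}$$
and
$$\Gamma_f=\frac{(u-v)^2}{D}\sum_{i,j\ge0}c_{ij}(f)\,u^iv^j.\tag{6}$$

Fix $i,j\ge0$. Split the binary data sets with $i+j+1$ successes into the set $U_{ij}$ of those with $r_a>i$ and the set $L_{ij}$ of those with $r_a\le i$. Add up the coefficients of $P_f$ at the monomials of total degree $i+j+1$ in which the exponent of $u$ exceeds $i$. Every bracket in (5), except the one indexed by $(i,j)$, has both or neither of its monomials among these. So the sum is $c_{ij}(f)$. In the same way, the coefficients at the remaining monomials of this degree add up to $-c_{ij}(f)$. By the definition of $P_f$ this means
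$$c_{ij}(f)=\sum_{z\in U_{ij}}\big(f_a(z)-q_a\big)=\sum_{z\in L_{ij}}\big(q_a-f_a(z)\big).\tag{7}$$
As $0\le f_a\le1$, we obtain
$$c_{ij}(f)\le C_{ij}:=\min\big\{q_{a'}|U_{ij}|,\;q_a|L_{ij}|\big\}.\tag{8}$$

The rule $f^*$ attains this bound, because $f^*_a=1$ on $U_{ij}$ if $s_{i+j+1}\le i$, and $f^*_a=0$ on $L_{ij}$ otherwise. So $c_{ij}(f^*)=C_{ij}\ge\max\{0,c_{ij}(f)\}$ for all $i,j$. By (6), $\Gamma_{f^*}\ge\max\{0,\Gamma_f\}$. Thus $f^*$ is non-guessing and dominant.

It follows that a linear rule $g$ is dominant among the linear non-guessing rules if and only if $\Gamma_g=\Gamma_{f^*}$. By (3) this holds if and only if $P_g$ and $P_{f^*}$ have the same coefficients, which is the stated condition on averages. If $g$ is order-free, then it is constant on each of the sets being averaged over. The condition then says that $g=f^*$ on binary data, and hence everywhere by (1). ■

The proof also tells us how much the best rule gains.

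**Corollary 4** *In every environment,*
$$\Gamma_{f^*}=(\mu_a-\mu_{a'})^2\sum_{i=0}^{m_a-1}\sum_{j=0}^{m_{a'}-1}C_{ij}\,\mu_a^i(1-\mu_a)^{m_a-1-i}\,\mu_{a'}^j(1-\mu_{a'})^{m_{a'}-1-j}.$$

**Proof.** The set $U_{ij}$ is empty if $i\ge m_a$, and $L_{ij}$ is empty if $j\ge m_{a'}$. In both cases $C_{ij}=0$. Now insert $c_{ij}(f^*)=C_{ij}$ into (6) and express $u$ and $v$ in terms of the means. Means equal to $0$ or $1$ are covered by continuity. ■

### 4.2 Some Examples

If $m_a=m_{a'}=1$, then $|U_{00}|=|L_{00}|=1$. The gain is $\min\{q_a,q_{a'}\}(\mu_a-\mu_{a'})^2$, as in the introduction.

If $m_a=1$ and $m_{a'}=2$, then $|U_{00}|=|L_{01}|=1$ and $|L_{00}|=|U_{01}|=2$. The gain is
$$(\mu_a-\mu_{a'})^2\Big(\min\{q_{a'},2q_a\}\,(1-\mu_{a'})+\min\{2q_{a'},q_a\}\,\mu_{a'}\Big).$$
This one expression covers the three ranges of $q_a$ computed separately in Schlag (2025, Section 5.2).

The same sample sizes show why uniqueness has to refer to unordered data sets. For $q_a=\frac12$ we have
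$$f^*_a(x)=\tfrac12+\tfrac12x_1-\tfrac14(x_2+x_3).$$
The linear rule $g_a(x)=\frac12+\frac12(x_1-x_2)$ discards the last observation. It has the same expectation as $f^*$ in every environment, so it is dominant too. It is not order-free.

## 5 A Comparison

The appendix of Schlag (2025) treats each total number of successes $r$ separately and distinguishes two ranges of $r$. In each range it eliminates one variable and factors out $\mu_a-\mu_{a'}$. What remains is a linear program in the values of the rule, with weights that depend on the means. This program is solved by exhibiting multipliers and checking their signs. We arrange the quotient by monomials instead of by values of the rule. Each term can then be bounded on its own, and no program is left to solve.

The proof through hypothesis testing is short as long as Tocher's theorem is quoted. Written out, it starts from the same reduction to binary data and the same identity at equal means. It then takes four further steps:

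1. Completeness of the binomial family fixes the level of the test conditional on $r$.
2. The conditional distribution of $r_a$ is computed and shown to have a monotone likelihood ratio.
3. The Neyman–Pearson lemma is proved and applied conditionally, for each sign of $\mu_a-\mu_{a'}$.
4. A comparison with the constant test shows that the optimal test is itself unbiased.

In our proof, reading off the coefficients in (7) takes the place of the first step. The second and third steps are replaced by the bounds $0\le f_a\le1$, and the square in (6) covers both signs at once. The fourth step reduces to $C_{ij}\ge0$. The conclusion is also more explicit, as $f^*$ is shown to be best coefficient by coefficient, with the values given in (8).

Tocher's theorem for two binomial samples is now a consequence. Put $q_a=\alpha$ and read the choice of $a$ as a rejection of the hypothesis $\mu_a\le\mu_{a'}$. By (2) and continuity, a test for binary data is unbiased at level $\alpha$ exactly when its randomized extension is non-guessing. Theorem 3 then says that $f^*$ has the greatest power among these tests at every alternative.

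## 6 Conclusion

The existence of a best linear rule rests on two facts. Not guessing forces the gain to be divisible by the squared difference of the means. Each coefficient of the quotient is then as large as possible once the rule always chooses $a$ on one side of a split, or never chooses $a$ on the other side. A cutoff rule does one of these two things for every split.
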